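# Stability Constants of Premonotone Maps and the Geometry of the Domain

Claude

*Autonomous unpublished manuscript*

On the real line, a premonotone map with constant modulus $\sigma=1$ lies within uniform distance $1/2$ of a monotone map. We study the best constant $K(D)$ which can replace $1/2$ for point-to-point maps defined on a set $D\subset\mathbb{R}^n$. We prove that $K(D)$ is finite exactly when $D$ is covered by finitely many segments and half-lines, no two of the half-lines having the same direction. In the plane, $K(D)$ equals, up to a factor 3, the supremum of the number of edges of a path with vertices in $D$ which turns at every inner vertex and has total turn at most one radian. Over planar sets of $N$ points with no three collinear, the infimum of $K$ has order $\log N$ and the supremum is $(N-1)/2$. Finally, for fixed $n\ge2$, the constant of the grid $\{-L,\dots,L\}^n$ has exact order $L^{1-1/\gamma}$, where $\gamma=3\cdot2^{n-2}$.

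Keywords: Premonotone operators, monotone operators, Hyers–Ulam stability, expansive motions.

2020 Mathematics Subject Classification: 47H05, 39B82, 52C25.

## 1. Introduction

Let $D$ be a nonempty subset of the Euclidean space $\mathbb{R}^n$, and let $\sigma$ be a nonnegative function. A map $T:D\to\mathbb{R}^n$ is *$\sigma$-premonotone* if

$$\langle T(x)-T(y),x-y\rangle\ge-\sigma(y)\|x-y\|\qquad\text{for all }x,y\in D,\tag{1}$$

and *monotone* if (1) holds with $\sigma=0$. Premonotone operators, possibly point-to-set, were introduced by Iusem, Kassay and Sosa [8]. For constant $\sigma$ the condition appears earlier, as $\varepsilon$-monotonicity, in [11].

Iusem and Sosa [9] conjectured that the premonotone hull of a premonotone operator always contains a maximal monotone operator. Alizadeh, Iusem and Sosa Sandoval [1, Proposition 5.1] treated the case $n=1$, building a monotone function from one-sided suprema and infima of $T$. For $\sigma=1$, this device yields a nondecreasing function within distance $1/2$ of $T$, a known analogue (see [12]) of the Hyers–Ulam theorem [7].

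The device uses the order of the line. We ask on which other domains its conclusion survives, and with what constant. Define

$$\begin{aligned}\delta(T)&=\inf\Big\{\sup_{x\in D}\|T(x)-M(x)\| : M:D\to\mathbb{R}^n\text{ is monotone}\Big\},\\ K(D)&=\sup\{\delta(T): T:D\to\mathbb{R}^n\text{ is 1-premonotone}\}.\end{aligned}\tag{2}$$

We call $K(D)$ the *stability constant* of $D$. By scaling, a finite $K(D)$ gives $\delta(T)\le K(D)\sup\sigma$ for every $\sigma$-premonotone map with bounded $\sigma$. We make no positive claim for unbounded $\sigma$.

For finite $D$, the number $K(D)$ is an error bound constant in the sense of Hoffman [6]. Monotone maps on finite sets are the *expansive motions* of rigidity theory, studied by Connelly, Demaine and Rote [3] and by Rote, Santos and Streinu [14]. Bouchitté, Mattei, Milton and Seppecher [2] identified the dual cone with the loads that a web of cables can support. We borrow ideas from these works, as indicated below. We know of no earlier determination of $K(D)$ in terms of the geometry of $D$ when $n\ge2$.

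In Section 2 we reduce the problem to finite sets and relate it to the premonotone hull. In Section 3 we obtain general upper and lower estimates by duality. In Section 4 we characterize the sets with finite stability constant, in every dimension. In Section 5 we determine $K(D)$ up to a factor 3 for every planar set. In Section 6 we find the exact order of growth for integer grids. The exponents are $2/3$, $5/6$, $11/12,\dots$ in dimensions $2,3,4,\dots$, and they show that the planar formula fails for $n\ge3$.

## 2. The stability constant and the premonotone hull

We start with a variant of the extension theorem of Debrunner and Flor [4].

**Lemma 2.1.** *Every bounded 1-premonotone map on a nonempty subset of $\mathbb{R}^n$ has a bounded 1-premonotone extension to $\mathbb{R}^n$.*

**Proof.** Let $C$ be a closed ball containing the range. By Zorn's lemma, it suffices to extend a $C$-valued 1-premonotone map $T$ to one more point $x$, with a value in $C$. By compactness of $C$, it suffices to satisfy the constraints coming from finitely many points $y_i$ of the domain.

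Put $u_i=T(y_i)$. Take $\lambda_i\ge0$ with sum 1, and let $\bar u=\sum_i\lambda_iu_i\in C$. Then

$$\begin{aligned}\sum_i\lambda_i\langle\bar u-u_i,x-y_i\rangle&=\frac12\sum_{i,j}\lambda_i\lambda_j\langle u_i-u_j,y_i-y_j\rangle\\&\ge-\frac12\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|\ge-\sum_i\lambda_i\|x-y_i\|.\end{aligned}$$

The minimax theorem now gives $u\in C$ with $\langle u-u_i,x-y_i\rangle\ge-\|x-y_i\|$ for all $i$. □

**Proposition 2.2.** *$K(D)$ is the supremum of $K(F)$ over the nonempty finite sets $F\subset D$. In particular, $K$ is nondecreasing with respect to inclusion.*

**Proof.** Lemma 2.1 gives $K(F)\le K(D)$. Conversely, take $\kappa>\sup_FK(F)$ and a 1-premonotone map $T$ on $D$. The maps $M$ with $\|M(x)-T(x)\|\le\kappa$ for all $x\in D$ form a compact space in the product topology. Those which are monotone on a given finite $F$ form a nonempty closed subset, and these subsets have the finite intersection property. Hence $\delta(T)\le\kappa$. □

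For $T:\mathbb{R}^n\to\mathbb{R}^n$ and $\kappa\ge0$, consider the polar

$$T^{[\kappa]}(x)=\{u\in\mathbb{R}^n:\langle u-T(y),x-y\rangle\ge-\kappa\|x-y\|\ \text{ for all }y\in\mathbb{R}^n\}.$$

The next result shows that, up to an additive error of 1, $K(D)$ is the threshold for monotone selections of these polars on $D$. It also shows that our lower bounds are realized in the class of operators considered in [1, Theorem 2.2].

**Proposition 2.3.** *Let $D\subset\mathbb{R}^n$ be nonempty.*

(i) *If $\kappa>K(D)+1$, then $T^{[\kappa]}$ has a monotone selection on $D$ for every 1-premonotone $T:\mathbb{R}^n\to\mathbb{R}^n$.*

(ii) *If $0\le\kappa<K(D)$, then there is a bounded 1-premonotone $T:\mathbb{R}^n\to\mathbb{R}^n$, monotone outside a bounded set, such that $T^{[\kappa]}$ has no monotone selection on $D$.*

**Proof.** For (i), any monotone map on $D$ within distance $\kappa-1$ of $T|_D$ is such a selection.

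For (ii), choose a finite $F\subset D$ and a 1-premonotone $T_0$ on $F$ with $\delta(T_0)>\kappa$. Multiplying $T_0$ by a number slightly smaller than 1, we may assume that (1), with $\sigma=1$, is strict for distinct points. Define $T=T_0(x)$ on a small ball around each $x\in F$. If the balls are small enough, they are disjoint and $T$ is 1-premonotone on their union $E$.

Choose $R,\rho>0$ with $\|y\|\le R$ and $\|T(y)\|\le\rho$ on $E$. For $\|x\|\ge2R$, set $T(x)=3\rho x/\|x\|$. This part of $T$ is monotone, and for such $x$ and all $y\in E$,

$$\langle T(x)-T(y),x-y\rangle\ge3\rho(\|x\|-R)-\rho(\|x\|+R)\ge0.$$

Extend $T$ to $\mathbb{R}^n$ by Lemma 2.1. If $x\in F$ and $u\in T^{[\kappa]}(x)$, testing with points $y$ near $x$ gives $\|u-T_0(x)\|\le\kappa$. A monotone selection would therefore contradict $\delta(T_0)>\kappa$. □

**Remark 2.4.** The hull $T^h$ consists of the pairs which are $\sigma_T$-monotonically related to $T$, where $\sigma_T$ is the least modulus of $T$ (see [1, 9]). For a bounded 1-premonotone $T$ on $\mathbb{R}^n$, we have $T^h\subset T^{[1]}$. Taking $y=x+u$ shows that $T^{[1]}$ has bounded range, and a maximal monotone operator with bounded range has full domain [13]. By Proposition 2.3(ii), the conjecture of [9] would thus force $K(D)\le1$ for all $D\subset\mathbb{R}^n$. The results below measure, domain by domain, how far this is from being true when $n\ge2$.

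## 3. Duality and general estimates

From now on, all domains have at least two points. Let $F\subset\mathbb{R}^n$ be finite. A *tension* on $F$ is a family $t$ of numbers $t_{xy}=t_{yx}\ge0$, indexed by pairs of distinct points of $F$. Its *mass* and its *load* are

$$\mu(t)=\sum_{\{x,y\}}t_{xy},\qquad f_t(x)=\sum_{y\ne x}t_{xy}\frac{x-y}{\|x-y\|},$$

where the first sum runs over unordered pairs. For maps $T,f:F\to\mathbb{R}^n$, write $\|f\|_1=\sum_x\|f(x)\|$ and $[T,f]=\sum_x\langle T(x),f(x)\rangle$. Then

$$[T,f_t]=\sum_{\{x,y\}}t_{xy}\frac{\langle T(x)-T(y),x-y\rangle}{\|x-y\|}.\tag{3}$$

The following lemma is a metric form of the duality in [2, Theorem 1.1].

**Lemma 3.1.** *Let $T:F\to\mathbb{R}^n$ and $\kappa\ge0$. Then $\delta(T)\le\kappa$ if and only if $-[T,f_t]\le\kappa\|f_t\|_1$ for every tension $t$.*

**Proof.** If $M$ is monotone, (3) gives $-[T,f_t]\le[M-T,f_t]$. Hence $-[T,f_t]\le\delta(T)\|f_t\|_1$.

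If $\delta(T)>\kappa$, we can strictly separate the closed convex cone of monotone maps from the closed uniform ball of radius $\kappa$ around $T$. This gives $f$ with $[M,f]\ge0$ for all monotone $M$ and $[T,f]+\kappa\|f\|_1<0$. By Farkas' lemma, $f=f_t$ for some tension $t$. □

We call $t$ *pointed* if $0\notin\operatorname{co}\{x-y:t_{xy}>0\}$ for every $x\in F$. The role of pointed graphs for planar expansive motions is known from [14]. The replacement of a star by a complete graph, used next, appears in [2, Example 1.1].

**Proposition 3.2.** *If $\kappa\ge0$ and $\mu(t)\le\kappa\|f_t\|_1$ for every pointed tension $t$ on $F$, then $K(F)\le\kappa$.*

**Proof.** Let $f$ be the load of some tension. Among the tensions with load $f$, choose $t$ of least mass. We claim that $t$ is pointed.

Otherwise, there are a point $x$, distinct points $y_i\ne x$ and numbers $\omega_i>0$ such that

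$$\sum_i\omega_i(x-y_i)=0,\qquad\omega_ir_i\le t_{xy_i},\qquad\text{where }r_i=\|x-y_i\|.$$

Let $\Omega=\sum_i\omega_i$. Subtract $\omega_ir_i$ from $t_{xy_i}$, and add $\omega_i\omega_j\|y_i-y_j\|/\Omega$ to $t_{y_iy_j}$ for $i<j$. The load at $x$ does not change. Neither does the load at $y_i$, because $\sum_j\omega_j(y_i-y_j)=\Omega(y_i-x)$. The added mass is at most

$$\sum_{i<j}\frac{\omega_i\omega_j}{\Omega}(r_i+r_j)=\sum_i\omega_ir_i\Big(1-\frac{\omega_i}{\Omega}\Big),$$

which is less than the removed mass. This contradiction proves the claim.

For 1-premonotone $T$, (3) now gives $-[T,f]\le\mu(t)\le\kappa\|f\|_1$, and Lemma 3.1 applies. □

**Definition 3.3.** A *path* in $D$ with $k\ge1$ edges is a sequence $x_0,\dots,x_k\in D$ with $x_i\ne x_{i-1}$. The segments joining its vertices need not lie in $D$. For $0<i<k$, the *turn* at $x_i$ is the angle $\theta_i\in[0,\pi]$ between $x_i-x_{i-1}$ and $x_{i+1}-x_i$. The *total turn* is $\Theta=\sum_i\theta_i$, and the path is *bent* if every $\theta_i$ is positive. We denote by $\Lambda(D)\in[1,+\infty]$ the supremum of the number of edges of a bent path in $D$ with $\Theta\le1$.

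Our lower estimate uses an expansive motion of a path which preserves the lengths of its edges. Such motions exist for general planar arcs [3, 14]. For the paths needed here there is an explicit one in every dimension.

**Proposition 3.4.** *Let $x_0,\dots,x_k$ be a bent path in $D$ with total turn $\Theta$. Suppose that some unit vector $e$ satisfies $\langle x_i-x_{i-1},e\rangle>0$ for all $i$. Then*

$$K(D)\ge\frac{k}{2+\Theta}.\tag{4}$$

*In particular, $K(D)\ge1/2$ and $K(D)\ge\Lambda(D)/3$.*

**Proof.** Write $x_i-x_{i-1}=s_i(e+w_i)$, with $s_i>0$ and $w_i\perp e$. Since the path is bent, $w_i\ne w_{i+1}$. On $F=\{x_0,\dots,x_k\}$, define $E$ and $S$ by $E(x_0)=S(x_0)=0$ and

$$E(x_i)-E(x_{i-1})=s_i\big(\|w_i\|^2e-w_i\big),\qquad S(x_i)-S(x_{i-1})=-\frac{x_i-x_{i-1}}{\|x_i-x_{i-1}\|}.$$

For $i<j$, with $p,q$ ranging over $i+1,\dots,j$, we have

$$\begin{aligned}\langle E(x_j)-E(x_i),x_j-x_i\rangle&=\Big(\sum_ps_p\Big)\Big(\sum_ps_p\|w_p\|^2\Big)-\Big\|\sum_ps_pw_p\Big\|^2\\&=\sum_{p<q}s_ps_q\|w_p-w_q\|^2.\end{aligned}$$

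This vanishes for $j=i+1$ and is positive for $j>i+1$. Hence $T=S+\lambda E$ is 1-premonotone for large $\lambda$, with equality in (1) on each edge of the path.

Let $t$ equal 1 on the edges and 0 on all other pairs. By (3), $-[T,f_t]=k$, while

$$\|f_t\|_1=2+\sum_i2\sin(\theta_i/2)\le2+\Theta.$$

Lemma 3.1 and Proposition 2.2 give (4). When $\Theta\le1$, the direction of the first edge serves as $e$, which proves the last statement. □

**Corollary 3.5.** *For $n,N\ge2$, the supremum of $K(F)$ over the $N$-point sets $F\subset\mathbb{R}^n$ is $(N-1)/2$. It is approached by planar sets with no three points collinear.*

**Proof.** For the lower bound, apply (4) to the points $(i,\eta i^2)$, $1\le i\le N$, and let $\eta\downarrow0$.

For the upper bound, let $\nu_z(x)=(x-z)/\|x-z\|$, with $\nu_z(z)=0$. This map is monotone, being a selection of the subdifferential of $\|\cdot-z\|$. The map $W=\sum_{z\in F}\nu_z$ has norm at most $N-1$ on $F$. For distinct $x,y\in F$, the terms $z=x$ and $z=y$ give $\langle W(x)-W(y),x-y\rangle\ge2\|x-y\|$. Thus $T+W/2$ is monotone whenever $T$ is 1-premonotone. □

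## 4. Domains with finite stability constant

The *direction* of a half-line $\{x+se:s\ge0\}$, with $\|e\|=1$, is the vector $e$. Thus opposite directions count as different.

**Theorem 4.1.** *For $D\subset\mathbb{R}^n$, the following statements are equivalent.*

(i) *$K(D)<\infty$.*

(ii) *$\Lambda(D)<\infty$.*

(iii) *$D$ is contained in a finite union of bounded segments and half-lines, in which no two half-lines have the same direction.*

**Proof.** Proposition 3.4 shows that (i) implies (ii).

Assume (ii). If finitely many lines do not cover $D$, we can choose inductively $x_1,x_2,\ldots\in D$ with no three collinear. Given $k$, partition the unit sphere into finitely many sets of angular diameter at most $1/k$. Color the pair $i<j$ by the set containing the direction of $x_j-x_i$. By Ramsey's theorem, there are $k+1$ indices all of whose pairs have the same color. They define a bent path with $k$ edges and total turn at most 1. Since $k$ is arbitrary, this contradicts (ii).

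So finitely many distinct lines $\ell_i$ cover $D$. Suppose that two of the sets $D\cap\ell_i$ are unbounded in the same direction $e$. Alternating between these two parallel lines, with long steps in the direction $e$, we obtain bent paths with any number of edges and arbitrarily small total turn. This also contradicts (ii). Now cover each $D\cap\ell_i$ by a segment and by one half-line for each direction in which it is unbounded. This gives (iii).

Assume (iii). Let $\ell_1,\dots,\ell_m$ be the distinct lines carrying the segments and half-lines, with unit direction vectors $u_i$. Partition $D$ into sets $D_i$, each covered by the pieces carried by $\ell_i$. We claim that for $i<j$ there is a bounded monotone $W_{ij}:\mathbb{R}^n\to\mathbb{R}^n$ such that

$$\langle W_{ij}(x)-W_{ij}(y),x-y\rangle\ge\|x-y\|\qquad(x\in D_i,\ y\in D_j).\tag{5}$$

Let $\nu_i$ be the gradient of the convex function $\operatorname{dist}(\cdot,\ell_i)$ off $\ell_i$, and let $\nu_i=0$ on $\ell_i$. This map is bounded and monotone, and

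$$\langle\nu_i(x)-\nu_i(y),x-y\rangle=\operatorname{dist}(y,\ell_i)=\operatorname{dist}(x-y,\mathbb{R}u_i)\qquad(x\in\ell_i,\ y\in\mathbb{R}^n).\tag{6}$$

We consider two cases.

(a) The lines $\ell_i,\ell_j$ are not parallel. Then $\operatorname{dist}(\cdot,\mathbb{R}u_i)+\operatorname{dist}(\cdot,\mathbb{R}u_j)$ is a norm. By (6), a large multiple of $\nu_i+\nu_j$ satisfies (5).

(b) The lines are parallel, at distance $h>0$. By (iii), $\langle\cdot,u_i\rangle$ is bounded above on at least one of $D_i,D_j$, and bounded below on at least one of them. Hence there is $R>0$ such that, for all $x\in D_i$ and $y\in D_j$, the interval with endpoints $s=\langle x,u_i\rangle$ and $s'=\langle y,u_i\rangle$ meets $[-R,R]$.

Let $\psi$ be the projection of $\mathbb{R}$ onto $[-R-1,R+1]$. If $|s-s'|\ge1$, then $|\psi(s)-\psi(s')|\ge1$. So in all cases $(\psi(s)-\psi(s'))(s-s')\ge|s-s'|-1$. Since $\|x-y\|\le|s-s'|+h$, it follows from (6) that

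$$W_{ij}(z)=\psi(\langle z,u_i\rangle)u_i+\frac{1+h}{h}\,\nu_i(z)$$

satisfies (5). The claim is proved.

Now let $T$ be 1-premonotone on $D$. On each line we use a one-sided supremum, as in [1, Section 5]. For $x\in D_i$, put

$$b(x)=\sup\{\langle T(y),u_i\rangle:y\in D_i,\ \langle y-x,u_i\rangle\le0\},$$

$$S(x)=T(x)+\big(b(x)-\tfrac12-\langle T(x),u_i\rangle\big)u_i.$$

By (1), $0\le b(x)-\langle T(x),u_i\rangle\le1$. Hence $\|S(x)-T(x)\|\le1/2$, and $S$ is 2-premonotone on $D$. Moreover, $S$ is monotone on each $D_i$, because $\langle S,u_i\rangle=b-1/2$ is nondecreasing there.

By (5), $M=S+2\sum_{i<j}W_{ij}$ is monotone on $D$. Its distance from $T$ is bounded independently of $T$, which proves (i). □

For example, $K$ is finite for the union of the edges of a polytope, and for finitely many pairwise nonparallel lines. It is infinite for two parallel lines, and for every infinite subset of a circle.

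## 5. The two-dimensional case

In the plane, bent paths account for the whole stability constant, up to an absolute factor.

**Theorem 5.1.** *For every $D\subset\mathbb{R}^2$ with at least two points,*

$$\tfrac13\Lambda(D)\le K(D)\le3\Lambda(D).$$

**Proof.** The first inequality is in Proposition 3.4. For the second, assume that $\Lambda=\Lambda(D)$ is finite.

Consider a bent path in $D$ with $k$ edges and total turn $\Theta$. Group its edges according to the integer part of the turn accumulated before them. There are at most $1+\Theta$ groups, and each is a bent path with total turn less than 1. Hence $k\le\Lambda(1+\Theta)$.

For distinct $x,y\in D$, let $p(x,y)$ be the supremum of $k-\Lambda\Theta$ over the bent paths whose last edge goes from $x$ to $y$. Then $1\le p(x,y)\le\Lambda$. The function

$$q(x,y)=\tfrac12\big(p(x,y)-p(y,x)\big)$$

is antisymmetric, and $|q|\le(\Lambda-1)/2$. Suppose that the path $x,y,z$ has turn $\theta>0$. Appending one edge gives

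$$p(y,z)\ge p(x,y)+1-\Lambda\theta,\qquad p(y,x)\ge p(z,y)+1-\Lambda\theta.$$

Adding these inequalities, we get

$$q(y,x)+q(y,z)\ge1-\Lambda\theta.\tag{7}$$

Let $t$ be a pointed tension on a finite $F\subset D$. Fix $y\in F$, and put $Z=\{z:t_{yz}>0\}$. The vectors $z-y$, $z\in Z$, lie in an open half-plane bounded by a line through the origin. In suitable orthonormal coordinates, depending on $y$, we can therefore write

$$\frac{z-y}{\|z-y\|}=(\epsilon_z\cos\alpha_z,\ \sin\alpha_z),\qquad\epsilon_z\in\{-1,1\},\quad0<\alpha_z\le\frac\pi2.$$

Set $h(z)=q(y,z)-\frac12+\Lambda\alpha_z$, so that $h(z)\ge-\Lambda/2$. If $x,z\in Z$ have $\epsilon_x=-1$ and $\epsilon_z=1$, then the path $x,y,z$ has turn $\alpha_x+\alpha_z>0$. By (7), $h(x)+h(z)\ge0$. Consequently, the number

$$c=\max\big(\{-\Lambda/2\}\cup\{-h(x):x\in Z,\ \epsilon_x=-1\}\big)$$

satisfies $|c|\le\Lambda/2$ and $h(z)\ge\epsilon_zc$ for all $z\in Z$.

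On $[0,\pi/2]$ we have $1-\cos\alpha\le\sin\alpha$ and $\alpha\le\frac\pi2\sin\alpha$. Thus, for $z\in Z$,

$$\begin{aligned}q(y,z)&\ge\frac12+\epsilon_zc-\Lambda\alpha_z\\&\ge\frac12+\epsilon_zc\cos\alpha_z-\frac{\pi+1}{2}\Lambda\sin\alpha_z=\frac12+\Big\langle w_y,\frac{y-z}{\|y-z\|}\Big\rangle,\end{aligned}\tag{8}$$

where $w_y$ has coordinates $\big(-c,\frac{\pi+1}{2}\Lambda\big)$. In particular, $\|w_y\|\le3\Lambda$.

Multiply (8) by $t_{yz}$ and sum over all ordered pairs with $t_{yz}>0$. The left-hand side vanishes because $q$ is antisymmetric. Therefore

$$0\ge\mu(t)+\sum_y\langle w_y,f_t(y)\rangle\ge\mu(t)-3\Lambda\|f_t\|_1.$$

Propositions 3.2 and 2.2 complete the proof. □

Corollary 3.5 gave the largest possible constant for $N$ points. We can now find the order of the smallest one in general position.

**Corollary 5.2.** *For $N\ge2$, let $\underline K(N)$ be the infimum of $K(F)$ over the $N$-point sets $F\subset\mathbb{R}^2$ with no three points collinear. Then*

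$$\tfrac1{11}\log_2N\le\underline K(N)\le\log_2N+4.$$

**Proof.** Given such an $F$, choose axes in which its points have distinct first coordinates. Let $k=\lceil\log_4N\rceil$, so that $N>4^{k-1}\ge\binom{2k-2}{k-1}$. The theorem of Erdős and Szekeres [5] states that more than $\binom{2k-2}{k-1}$ such points contain $k+1$ points which, ordered by first coordinate, have strictly increasing or strictly decreasing consecutive slopes. These form a bent path with total turn less than $\pi$. By (4),

$$K(F)\ge\frac{k}{2+\pi}\ge\frac1{11}\log_2N.$$

For the upper bound we use the construction of Szekeres [15]. Let $m=\lceil\log_2N\rceil$ and $u_j=(\cos(j\pi/m),\sin(j\pi/m))$. For small $\eta>0$, consider the set

$$S=\Big\{\sum_{j=1}^m\epsilon_j\eta^ju_j:\epsilon\in\{0,1\}^m\Big\},$$

which has $2^m\ge N$ points. Fix $y\in S$, with digits $\epsilon$. If the digits of $z\in S$ first differ from $\epsilon$ at the index $j$, then the direction of $z-y$ tends to $(1-2\epsilon_j)u_j$ as $\eta\downarrow0$. Any two of these limit vectors form an angle of at most $\pi-\pi/m$.

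For small $\eta$, every turn of every path in $S$ is therefore at least $3/m$. Hence no three points of $S$ are collinear, and $\Lambda(S)\le1+m/3$. Theorem 5.1 gives $K(S)\le m+3\le\log_2N+4$. The same bound holds for any $N$-point subset of $S$. □

## 6. Integer grids

In this section, $n\ge2$, $\gamma=3\cdot2^{n-2}$ and $G_L=\{-L,\dots,L\}^n$.

**Theorem 6.1.** *For all integers $n\ge2$ and $L\ge1$,*

$$\frac{L^{1-1/\gamma}}{2^{\gamma+3}n^2}\le K(G_L)\le2n^{5/2}L^{1-1/\gamma}.$$

The upper bound rests on the following estimate, which limits the cancellation in a positive combination of integer vectors.

**Lemma 6.2.** *Let $v_1,\dots,v_k\in\mathbb{Z}^n$ satisfy $0\notin\operatorname{co}\{v_1,\dots,v_k\}$. For $t_i\ge0$, put $f=\sum_it_iv_i/\|v_i\|$ and $Q=\sum_it_i\|v_i\|$. Then*

$$\sum_it_i\le2n^2\|f\|^{1/\gamma}Q^{1-1/\gamma}.\tag{9}$$

**Proof.** Some linear form is positive at all the $v_i$. Hence the nonnegative vectors $(t_i)$ which produce a fixed $f$ form a bounded polyhedron. On it, the left-hand side of (9) is linear and the right-hand side is concave, so it suffices to check (9) at the vertices. At a vertex, the $v_i$ with $t_i>0$ are linearly independent. The case $t=0$ being trivial, we may discard zero terms, reorder and rescale, and assume that

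$$v_1,\dots,v_k\text{ are independent},\qquad t_1\ge\dots\ge t_k>0,\qquad Q=1.$$

Then $k\le n$ and $1\le\|v_i\|\le1/t_i$.

Let $f_j=\sum_{i\le j}t_iv_i/\|v_i\|$. Put $p_1=t_1$ and $p_j=t_1^2t_2\cdots t_j$ for $j\ge2$. We claim that $\|f_j\|\ge p_j$. This is clear for $j=1$. For $j\ge2$, the exterior product $v_1\wedge\dots\wedge v_j$ is nonzero and has integer coordinates, so

$$t_1^2\le\frac{t_1}{\|v_1\|}\|v_1\wedge\dots\wedge v_j\|=\|f_j\wedge v_2\wedge\dots\wedge v_j\|\le\frac{\|f_j\|}{t_2\cdots t_j}.$$

This proves the claim.

Set $t_{k+1}=0$, and let $j$ be the first index with $t_{j+1}<p_j/(2n)$. Then

$$\|f\|\ge\|f_j\|-nt_{j+1}\ge p_j/2.\tag{10}$$

Let $\beta=t_1/(2n)\le1$. If $j=1$, then $p_j/(2n)=\beta$. If $j\ge2$, the choice of $j$ gives

$$\frac{p_2}{2n}\ge\beta^3,\qquad\frac{p_{i+1}}{2n}=\frac{p_it_{i+1}}{2n}\ge\Big(\frac{p_i}{2n}\Big)^2\quad(2\le i<j).$$

Since $j\le n$, in both cases $p_j/(2n)\ge\beta^\gamma$. By (10), $\|f\|\ge\beta^\gamma$. Hence $\sum_it_i\le nt_1=2n^2\beta\le2n^2\|f\|^{1/\gamma}$. □

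**Proof of Theorem 6.1.** We start with the upper bound. Let $t$ be a pointed tension on $G_L$, and put $Q(x)=\sum_yt_{xy}\|x-y\|$. Applying (3) to the identity map gives

$$\sum_xQ(x)=2\sum_x\langle x,f_t(x)\rangle\le2\sqrt n\,L\,\|f_t\|_1.$$

Apply Lemma 6.2 at each $x$ to the vectors $x-y$ with $t_{xy}>0$. Summing over $x$ and using Hölder's inequality, we obtain

$$2\mu(t)\le2n^2\|f_t\|_1^{1/\gamma}\Big(\sum_xQ(x)\Big)^{1-1/\gamma}\le4n^{5/2}L^{1-1/\gamma}\|f_t\|_1.$$

The upper bound follows from Proposition 3.2.

For the lower bound, we shall prove that for every integer $r\ge2$,

$$L\ge2nr^\gamma\quad\Longrightarrow\quad K(G_L)\ge\frac{r^{\gamma-1}}{8n}.\tag{11}$$

*Step 1: integer vectors which almost cancel.* Let $e_1,\dots,e_n$ be the standard basis. Put $H_2=r$ and $H_j=r^{3\cdot2^{j-3}}$ for $3\le j\le n+1$, so that $H_{n+1}=r^\gamma$. Define

$$\begin{aligned}v_1&=(r-1)e_1+e_2,&\omega_1&=1,\\v_2&=-re_1-e_2,&\omega_2&=1-1/r,\\v_j&=e_j-H_je_{j-1},&\omega_j&=r^2/H_j^2\qquad(3\le j\le n).\end{aligned}$$

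These vectors are linearly independent. By induction, $\sum_{i\le j}\omega_iv_i=(r^2/H_{j+1})e_j$ for $2\le j\le n$. Also, $\|v_j\|\le2H_j$ and $\omega_j\le r^2/H_j^2$ in this range. Hence

$$\sum_{j=1}^n\omega_jv_j=r^{2-\gamma}e_n,\qquad\omega_j\|v_j\|\le\frac{2r^2}{H_j}\quad(2\le j\le n).\tag{12}$$

*Step 2: two separated layers of the lattice.* Define $a\in\mathbb{Z}^n$ by $a_1=-2$, $a_2=2r-1$ and $a_j=1+H_ja_{j-1}$ for $j\ge3$. Then $\langle a,v_j\rangle=1$ for every $j$. We claim that

$$z\in\mathbb{Z}^n,\quad\langle a,z\rangle=1\quad\Longrightarrow\quad\|z\|\ge r-1.\tag{13}$$

Otherwise, $|z_i|\le r-2$ for all $i$. Let $j$ be the last index with $z_j\ne0$. If $j=1$, then $\langle a,z\rangle$ is even. If $j=2$, then $|\langle a,z\rangle|\ge2r-1-2(r-2)=3$. If $j\ge3$, we use the bound $\sum_{i<j}|a_i|\le2a_{j-1}$, which follows by induction, and obtain

$$|\langle a,z\rangle|\ge a_j-2ra_{j-1}=1+(H_j-2r)a_{j-1}>1.$$

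Each case contradicts $\langle a,z\rangle=1$, so (13) holds.

For $2\le j\le n$, let $N_j$ be the integer $r^\gamma/H_j$. Define

$$P=\Big\{\sum_{j=2}^nk_j(v_j-v_1):k_j\in\mathbb{Z},\ 0\le k_j<N_j\Big\},\qquad F=P\cup\bigcup_{j=1}^n(P+v_j).$$

The coordinates of $v_j-v_1$ have absolute value at most $2H_j$. Those of the points of $F$ therefore have absolute value at most $2(n-1)r^\gamma+r^\gamma$, so $F\subset G_L$. The form $\langle a,\cdot\rangle$ equals 0 on $P$ and 1 on $F\setminus P$.

Define $T(x)=-(r-1)\langle a,x\rangle a$ for $x\in F$. Then

$$\langle T(x)-T(y),x-y\rangle=-(r-1)\langle a,x-y\rangle^2.$$

By (13), $T$ is 1-premonotone on $F$.

*Step 3: a tension with small load.* Put $t_{x,x+v_j}=\omega_j\|v_j\|$ for $x\in P$ and $1\le j\le n$, and let $t$ vanish on all other pairs. By (3),

$$-[T,f_t]=|P|(r-1)\sum_j\omega_j\ge\frac{|P|\,r}{2}.\tag{14}$$

By (12), $f_t(x)=-r^{2-\gamma}e_n$ for $x\in P$. If $\chi$ is the indicator function of $P$, then for $y\in F\setminus P$,

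$$f_t(y)=\sum_{j=1}^n\chi(y-v_j)\omega_jv_j=\chi(y-v_1)r^{2-\gamma}e_n+\sum_{j=2}^n\big(\chi(y-v_j)-\chi(y-v_1)\big)\omega_jv_j.$$

The vectors $v_j-v_1$, $j\ge2$, are independent, so the symmetric difference of $P+v_j$ and $P+v_1$ has $2|P|/N_j$ elements. Using (12) again,

$$\|f_t\|_1\le2|P|r^{2-\gamma}+\sum_{j=2}^n\frac{2|P|}{N_j}\cdot\frac{2r^2}{H_j}\le4n|P|r^{2-\gamma}.\tag{15}$$

Lemma 3.1, (14) and (15) give $\delta(T)\ge r^{\gamma-1}/(8n)$. By Proposition 2.2, this proves (11).

Finally, let $s=(L/(2n))^{1/\gamma}$. If $s\ge2$, the stated lower bound follows from (11) with $r=\lfloor s\rfloor\ge s/2$. If $s<2$, that bound is less than $1/2$, and it follows from Proposition 3.4. □

We close by showing that Theorem 5.1 is specific to the plane. The counting argument is of the kind used by Jarník [10] for lattice points on convex curves.

**Corollary 6.3.** *If $n\ge3$, there is no constant $C$ such that $K(D)\le C\Lambda(D)$ for all finite $D\subset\mathbb{R}^n$.*

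**Proof.** Consider a bent path in $G_L$ with edge lengths $d_1,\dots,d_k$ and total turn at most 1. Projecting onto the direction of the first edge, and using $\cos1>1/2$, we get $\sum_id_i\le4\sqrt n\,L$.

Consecutive edges are independent integer vectors, so they span a parallelogram of area at least 1. Thus $\theta_id_id_{i+1}\ge1$. By Hölder's inequality,

$$k-1\le\sum_{i=1}^{k-1}(\theta_id_id_{i+1})^{1/3}\le\Big(\sum_i\theta_i\Big)^{1/3}\Big(\sum_id_i\Big)^{2/3}\le(4\sqrt n\,L)^{2/3}.$$

Hence $\Lambda(G_L)=O(L^{2/3})$. For $n\ge3$ we have $1-1/\gamma\ge5/6$, so Theorem 6.1 gives $K(G_L)/\Lambda(G_L)\to\infty$ as $L\to\infty$. □
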